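# Prediction Interval Length under Huber Contamination of Unknown Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Correcting a conformal interval for Huber contamination requires the contamination level $\delta$, and the interval breaks down once $\delta$ reaches the miscoverage level $\alpha$. We ask whether a prediction set can have clean coverage $1-\alpha$ at every level $\delta\le\bar\delta$ and still approach the clean oracle length when $\delta$ happens to be small. We answer this question for regression with arbitrary covariates and regular log-concave noise of known shape and unknown scale. Adaptation is possible for some $\bar\delta>0$ if and only if the noise is sub-Gaussian. For Gaussian noise it is possible if and only if $\bar\delta\le1-e^{-1/2}\approx0.393$, whatever the value of $\alpha$. In that range we determine the minimax excess length over all procedures, including its constant, for linear, sparse and Hölder regression. A single procedure attains it without knowing $\delta$. We also show that a constant multiple of the oracle length remains attainable when $\delta>\alpha$, and that no procedure can adapt if the noise shape is unknown.

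## 1 Introduction

A prediction interval is useful only if it is both reliable and short. Conformal prediction (Vovk et al., 2005) supplies reliability. From exchangeable data it builds a set $\widehat C$ with
$$
\mathbb P\bigl(Y_{\rm new}\in\widehat C(X_{\rm new})\bigr)\ge1-\alpha .
$$
If the data come from a Huber mixture $(1-\delta)P_0+\delta Q$ and the test point comes from $P_0$, this guarantee is restored by calibrating at level $\alpha(1-\delta)$ (Barber et al., 2023). Zhang, Zhang and He (2026) prove that this correction is sharp for split conformal prediction. They also show that contamination changes the interval length by order $\delta$, and that the length can diverge as soon as $\delta\ge\alpha$.

In practice one has only a cautious upper bound $\bar\delta$ on $\delta$, and correcting for $\bar\delta$ has a permanent cost. With Gaussian noise, $\alpha=0.1$ and $\bar\delta=0.2$, the corrected interval is more than 6% too long on clean data, even with unlimited samples. It can also be arbitrarily long at levels it was designed to tolerate.

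We determine when any procedure can avoid these costs, and what the smallest possible cost is. Our contributions are the following.

- **A characterization of adaptivity.** For regular log-concave noise of known shape and unknown scale, the oracle length can be approached for some $\bar\delta>0$ exactly when the noise is sub-Gaussian. For Laplace or logistic noise, or for an unknown shape, every valid procedure loses a constant factor on clean data.

- **An exact threshold.** For Gaussian noise, adaptation is possible exactly when
$$
\bar\delta\le 1-e^{-1/2}.
$$
The threshold does not depend on $\alpha$, the covariate law or the regression class. It comes from a new comparison inequality for Gaussian mixtures (Lemma 4.3).

- **The minimax length, with its constant.** At or below the threshold, the optimal ratio to the oracle length is
$$
1+(1+o(1))\,\frac{\log\frac1{1-\bar\delta}}{2\log\frac1{\delta+1/n}} .
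$$
The lower bound applies to all procedures. The attaining procedure does not use $\delta$, needs no stability assumption, and does not break down at $\delta=\alpha$.

## 2 Related Work

**Conformal efficiency and contamination.** Lei et al. (2018), Le Bars and Humbert (2025) and Gao et al. (2025) compare conformal sets with oracle sets on clean data. Barber et al. (2023) and Clarkson et al. (2024) study coverage under contamination. Zhang, Zhang and He (2026) bound split conformal length under a stability assumption, with a matching lower bound for split conformal procedures on a location submodel. These works do not treat adaptation to the contamination level.

**Adaptive robust inference.** The closest work is that of Luo and Gao (2024), whose formulation of adaptivity we transfer from confidence intervals to prediction sets. For a Gaussian mean with known variance, they show that adaptive confidence intervals have length of order $(\log n)^{-1/2}+(\log(1/\delta))^{-1/2}$. Diakonikolas et al. (2026) treat high-dimensional confidence sets. Three ideas below come from this line of work:

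- the far tails carry the usable information;
- a data-driven surrogate can replace $\delta$;
- with unknown variance, a shifted and narrower Gaussian can hide under the observed one.

The last fact prevents confidence intervals from shrinking for any $\bar\delta>0$. We show that prediction intervals overcome it up to an exact threshold.

**Techniques.** Optimizing over all laws that the data do not refute goes back at least to Donoho (1988). Overlapping Huber neighborhoods are a standard lower-bound device (Chen et al., 2018). The Jensen step in Lemma 4.3 resembles the heat-equation gradient estimate of Hamilton (1993). Lemma 4.5 combines the scale estimate of Rousseeuw (1984) with a greedy cover in the spirit of list-decodable learning (Charikar et al., 2017).

## 3 Preliminaries and Setups

### 3.1 Regression Model and Clean Oracle

Fix $\alpha\in(0,1)$. A *clean law* $P_0$ on $\mathcal X\times\mathbb R$ has the form
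$$
Y=\mu(X)+\sigma\varepsilon ,
$$
where $\varepsilon$ is independent of $X$ and has a known density $g$. The law $P_X$ of $X$ is arbitrary, and $P_X$, $\mu\in\mathcal F$ and $\sigma>0$ are all unknown. Write $G$ for the law of $\varepsilon$ and $\bar G(a)=\mathbb P(|\varepsilon|>a)$. Define $q$ by $\bar G(q)=\alpha$.

**Assumption 3.1 (Noise shape).** The density $g$ is even and log-concave. It is twice continuously differentiable near $q$, and $g'(q)<0$.

We call $g$ *sub-Gaussian* if $\log\mathbb Ee^{t\varepsilon}\le Kt^2/2$ for some $K$ and all $t$. The standard normal density is $\varphi$, and $Z\sim N(0,1)$.

**Assumption 3.2 (Regression class).** The class $\mathcal F$ is closed under adding constants. The sets
$$
A(f,f',I,J)=\{(x,y):f'(x)-f(x)\in I,\ y-f(x)\in J\},
$$
for $f,f'\in\mathcal F$ and intervals $I,J\subseteq\mathbb R$, form a class of VC dimension at most $d$, where $d\ge1$.

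Here $d=O(p)$ for affine functions of $p$ features, and $d=O(k\log p)$ for $k$-sparse ones. ReLU networks are also covered (Bartlett et al., 2019). The class may depend on $n$. Both assumptions hold throughout, and suprema and near-minimizers are taken to be measurable.

The length of a prediction set $C$ is $\operatorname{Len}(C)=\int\operatorname{Leb}(C(x))\,dP_X(x)$. Since $g$ is even and nonincreasing on $[0,\infty)$, the function $1-\bar G$ is concave. Jensen's inequality gives
$$
P_0\bigl(Y\in C(X)\bigr)\le1-\bar G\bigl(\operatorname{Len}(C)/2\sigma\bigr).\tag{1}
$$
Hence the clean oracle $\mu(x)\pm\sigma q$, of length $2\sigma q$, is a shortest set with coverage $1-\alpha$.

### 3.2 Contamination of Unknown Level

We observe $n$ independent draws from $P=(1-\delta)P_0+\delta Q$ (Huber, 1964), with empirical measure $P_n$. The law $Q$ on $\mathcal X\times\mathbb R$ is arbitrary. We know only that $\delta\le\bar\delta$, and we put
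$$
L=\log\frac1{1-\bar\delta}.
$$

**Definition 3.1 (Honesty and excess length).** A possibly randomized procedure is *honest* if $\mathbb P(Y_{\rm new}\in\widehat C(X_{\rm new}))\ge1-\alpha$ for every clean law $P_0$, every $Q$ and every $\delta\le\bar\delta$. Here the test point is an independent draw from $P_0$.

The *minimax excess length* $\mathcal E_n(\delta)$ is the infimum of all $e\ge0$ for which some honest procedure satisfies
$$
\mathbb P\bigl\{\operatorname{Len}(\widehat C)>2\sigma q(1+e)\bigr\}\le1/n
$$
for every $P_0$ and $Q$ at level $\delta$. We say that *adaptation is possible* if $\mathcal E_n(\delta_n)\to0$ whenever $\delta_n\to0$.

For comparison, suppose that a small $\delta$ is known. The VC inequality shows that the narrowest band $f\pm a$ with empirical miscoverage at most $\alpha(1-\delta)-C\sqrt{d\log n/n}$ is valid. Its relative excess length is $O(\delta+\sqrt{d\log n/n})$.

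Constants $c,C$ depend only on $g,\alpha,\bar\delta$, which are fixed in all limits.

## 4 Adaptation Analysis Under Contamination

Suppose the data look exactly like $N(0,1)$. The clean law could still be $N(m,1-s)$, provided its density is at most $e^L\varphi$. For small $s$ this allows $m^2\approx2Ls$, so a hidden clean law can be shifted only if it is also narrower.

The shift raises the miscoverage of $[-q,q]$ by about $q\varphi(q)m^2$. The narrowing lowers it by about $q\varphi(q)s$. The two effects balance at $L=1/2$. We show that this balance survives large perturbations, covariate-dependent shifts and finite samples.

### 4.1 Finite-Sample Upper Bounds

In this subsection, $\bar\delta<1/2$ and $n\ge\max\{3,1/\alpha\}$. Put
$$
\eta=\frac1{\log^2n},\qquad
\rho_n=\frac{4\{d\log(2n+1)+\log(16n)\}}{\eta n},\qquad
\kappa_n=e^L(1+\eta)^4 .
$$
Thus $\rho_n\asymp d\log^3n/n$.

#### 4.1.1 A Certified Interval

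Consider a candidate center $f\in\mathcal F$ and scale $w>0$. Its standardized clean residual is $M+v\varepsilon$, where $M=(\mu-f)(X)/w$ and $v=\sigma/w$. The data can certify the following property of this pair.

**Definition 4.1 (Compatibility).** Let $M$ be a random variable independent of $\varepsilon$, let $v>0$, and put $R=M+v\varepsilon$. The pair $(M,v)$ is *$(\kappa,\Delta)$-compatible* if some probability measure $\pi$ on $\mathbb R$ satisfies
$$
\mathbb P(M\in I,\ R\in J)\le\kappa\,\pi(I)\,G(J)+\Delta\qquad\text{for all intervals }I,J.\tag{2}
$$
Let $q^+(\kappa,\Delta)$ be the smallest $a$ such that $\mathbb P(|R|>a)\le\alpha-\Delta$ for every compatible pair. Set $q^+=\infty$ if there is no such $a$.

The function $q^+$ is deterministic and nondecreasing in both arguments. Define
$$
\Gamma(f,w)=\sup_{f',I,J}\Bigl\{P_n\bigl(A(f,f',I,wJ)\bigr)-(1+\eta)^2P_n\bigl(A(f,f',I,\mathbb R)\bigr)G(J)\Bigr\}\ge0,
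$$
$$
H(f,w)=w\,q^+\bigl(\kappa_n,\ 18(\Gamma(f,w)+\rho_n)\bigr).
$$
Choose $(\hat f,\hat w)$ to minimize $H$ within a factor $1+1/n$. The *certified interval* is $\hat f(x)\pm H(\hat f,\hat w)$. If $\inf H$ is $0$ or $\infty$, we return $\mathbb R$.

**Lemma 4.1 (Certification).** With probability at least $1-1/(2n)$, both of the following hold.

1. Every band $f\pm H(f,w)$ has miscoverage at most $\alpha-1/n$ under $P_0$.
2. $H(\mu,\sigma)\le\sigma\,q^+(\kappa_n,72(\delta+\rho_n))$.

The certified interval is therefore honest, and its length is governed by $q^+$.

#### 4.1.2 The Certified Radius

Write $\ell=\log(1/\Delta)$.

**Lemma 4.2 (Sub-Gaussian radius).** If $g$ is sub-Gaussian, there is $\kappa_0>1$, depending only on $g$ and $\alpha$, such that $q^+(\kappa_0,\Delta)\le q(1+3/\ell)$ for all small $\Delta$.

For Gaussian noise, the exact constant comes from the next inequality. When $v<1$, the density ratio of $N(m,v^2)$ to $N(0,1)$ has maximum
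$$
D(m)=\frac1v\exp\frac{m^2}{2(1-v^2)} .\tag{3}
$$

**Lemma 4.3 (Gaussian comparison).** Let $v\in(0,1)$ and $b\ge1$, and let $M$ be independent of $Z$. If $\mathbb ED(M)\le b\sqrt e$, then
$$
\mathbb P(|M+vZ|>a)\le b\,\mathbb P(|Z|>a)\qquad\text{for every }a>0 .
$$

To interpret the case $b=1$, take a Gaussian regression law and a subpopulation of mass at least $e^{-1/2}$ that is itself a Gaussian regression law. The subpopulation may have any covariate law and any regression function. Its absolute residuals about the *original* regression function are nevertheless stochastically smaller.

**Lemma 4.4 (Gaussian radius).** Let $g=\varphi$ and $0<L\le1/2$. As $\Delta\to0$,
$$
q^+\bigl(e^L(1+15\ell^{-2}),\Delta\bigr)\le q\Bigl(1+\frac{L+o(1)}{2\ell}\Bigr).
$$

#### 4.1.3 Adaptive Interval-Length Bound

The certified interval can be infinite when $\delta$ is comparable to $\alpha$. A second construction handles that range.

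**Lemma 4.5 (No breakdown).** If $\rho_n\le c$, one can construct a union $S$ of at most $\lceil8/\alpha\rceil$ bands without knowing $\delta$. With probability at least $1-1/(2n)$, it has miscoverage at most $\alpha-1/n$ under $P_0$, and the widths of its bands sum to at most $C\sigma$.

Let $\widehat C$ be whichever of $S$ and the certified interval has the smaller total width.

**Theorem 4.1 (Adaptive upper bound).** Let $g$ be sub-Gaussian. There is $\delta_g>0$, depending only on $g$ and $\alpha$, such that the following holds whenever $0<\bar\delta\le\delta_g$ and $\rho_n\le c$. The procedure $\widehat C$ is honest. For every $P_0$, $Q$ and $\delta\le\bar\delta$, with probability at least $1-1/n$,
$$
\operatorname{Len}(\widehat C)\le2\sigma q\left(1+\frac{C}{\log\frac1{\delta+\rho_n}}\right).
$$
If $g=\varphi$, one may take $\delta_g=1-e^{-1/2}$. In that case $C$ may be replaced by $L/2+o(1)$ as $\delta+\rho_n\to0$.

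**Remark 4.1 (If the model is wrong).** For a completely arbitrary $P_0$, the certified interval has miscoverage at most $(1+\eta)^3\alpha/(1-\delta)$; see Appendix A.1. Up to the factor $(1+\eta)^3\to1$, this is the guarantee of uncorrected split conformal prediction.

### 4.2 Lower Bounds for All Procedures

**Theorem 4.2 (Impossibility of adaptation).** Let $\bar\delta\in(0,1)$, and suppose one of the following holds.

- (a) The density $g$ is not sub-Gaussian, and the procedure is honest.
- (b) $g=\varphi$, $\bar\delta>1-e^{-1/2}$, and the procedure is honest.
- (c) $g=\varphi$, and the procedure is honest simultaneously for all noise densities satisfying Assumption 3.1.

Then, for every $n$ and every clean law with noise density $g$, the output $\widehat C$ on uncontaminated data satisfies
$$
\mathbb P\bigl\{\operatorname{Len}(\widehat C)\ge(1+c)\,2\sigma q\bigr\}\ge c .
$$

Case (c) includes every procedure whose coverage guarantee under contamination is distribution-free. Some knowledge of the noise is therefore necessary.

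### 4.3 Exact Threshold and Minimax Length

**Theorem 4.3 (Characterization).** Suppose that $\rho_n\to0$.

1. Adaptation is possible for some $\bar\delta>0$ if and only if $g$ is sub-Gaussian.
2. For $g=\varphi$, adaptation is possible if and only if $\bar\delta\le1-e^{-1/2}$.
3. Let $g=\varphi$, $0<\bar\delta\le1-e^{-1/2}$ and $d=n^{o(1)}$. As $n\to\infty$ and $\delta\to0$,
$$
\mathcal E_n(\delta)=(1+o(1))\,\frac{\log\frac1{1-\bar\delta}}{2\log\frac1{\delta+1/n}} .\tag{4}
$$

The lower bound in (4) holds for every $d$. If $d\le n^{1-a}$ for a fixed $a>0$, then (4) holds up to a constant factor.

**Corollary 4.1 (Nonparametric regression).** Let $g=\varphi$ and $0<\bar\delta\le1-e^{-1/2}$. Formula (4) also holds when $\mu$ ranges over a fixed Hölder ball on $[0,1]^p$, of any positive smoothness, and $\sigma$ ranges over $[\sigma_0,\infty)$ with $\sigma_0>0$.

**Remark 4.2 (Split version).** Suppose that clean covariates and noise are Gaussian and that $\mu$ is affine. Fit any affine predictor on an independent, arbitrarily contaminated training sample. Its clean residual is Gaussian, so Theorem 4.1 applies to the calibration residuals with $\mathcal F$ equal to the constants. Honesty then holds for every learner and in every dimension. Training contamination affects the length bound only through the residual standard deviation, which replaces $\sigma$.

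## 5 Conclusion and Future Work

When the contamination level is unknown, the oracle length is attainable only under specific conditions. Among regular log-concave shapes, the noise must be sub-Gaussian. For Gaussian noise, the tolerated level must not exceed $1-e^{-1/2}$, and the optimal excess length is then given by (4). Our procedure optimizes over $\mathcal F$, and we make no claim about its computational cost. Exact thresholds for other noise shapes and for vector responses remain open.

## A Proofs

### A.1 Proof of Lemma 4.1 and Remark 4.1

We use the relative VC inequalities (Boucheron et al., 2005, Theorem 5.1). For a class of sets with shatter function $\mathcal S$, put $u=4\{\log\mathcal S(2n)+\log(4/\gamma)\}/n$. Each of the bounds
$$
P(A)-P_n(A)\le\sqrt{uP(A)},\qquad P_n(A)-P(A)\le\sqrt{uP_n(A)}\tag{5}
$$
holds for all $A$ in the class with probability at least $1-\gamma$.

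Take $\gamma=1/(4n)$. Sauer's lemma gives $\mathcal S(2n)\le(2n+1)^d$, and $\sqrt{ux}\le\frac{\eta x}{1+\eta}+\frac{(1+\eta)u}{4\eta}$. So with probability at least $1-1/(2n)$, every set $A$ of Assumption 3.2 satisfies
$$
P(A)\le(1+\eta)P_n(A)+\rho_n,\qquad P_n(A)\le(1+\eta)P(A)+\rho_n .\tag{6}
$$
Work on this event. Write $A=A(f,f',I,wJ)$ and $B=A(f,f',I,\mathbb R)$.

*Part 1.* By (6), the definition of $\Gamma=\Gamma(f,w)$, and $\eta\le1$,
$$
(1-\bar\delta)P_0(A)\le P(A)\le(1+\eta)^4P(B)G(J)+2\Gamma+9\rho_n .
$$
Take $f'=\mu$, and let $\pi$ be the law of $(\mu-f)(X)/w$ under $P$. Since $\bar\delta<1/2$, the pair $\bigl((\mu-f)(X)/w,\ \sigma/w\bigr)$ with $X\sim P_X$ is $(\kappa_n,18(\Gamma+\rho_n))$-compatible. Part 1 follows from the definition of $q^+$ and from $\rho_n\ge1/n$.

*Part 2.* Take $(f,w)=(\mu,\sigma)$. Independence of $\varepsilon$ and $X$ gives
$$
P(A)\le(1-\delta)P_0(B)G(J)+\delta\le P(B)G(J)+\delta .
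$$
By (6), $P_n(A)\le(1+\eta)^2P_n(B)G(J)+2\delta+3\rho_n$. Hence $\Gamma(\mu,\sigma)\le2\delta+3\rho_n$, and Part 2 follows by monotonicity of $q^+$. $\square$

*Remark 4.1.* The event (6) needs no assumption on $P$. The pair $(0,1)$ is compatible, so $\bar G(H/w)\le\alpha-18(\Gamma+\rho_n)$ whenever $H=H(f,w)$ is finite. Apply (6) with $I=\mathbb R$ and with each of the two half-lines outside $[-H/w,H/w]$. This gives
$$
P(|Y-f(X)|>H)\le(1+\eta)^3\bar G(H/w)+4\Gamma+2\rho_n\le(1+\eta)^3\alpha-\rho_n .
$$
Add the failure probability of (6), and use $P_0\le P/(1-\delta)$. $\square$

### A.2 Preliminary Bounds for Compatible Pairs

Let $(M,v)$ be $(\kappa,\Delta)$-compatible, with $\kappa\le2$ and $\ell\ge5$. Taking $I=\mathbb R$ in (2) gives $\mathbb P(|R|>a)\le2\bar G(a)+2\Delta$. By symmetry of $\varepsilon$,
$$
\mathbb P(|M|>a)\le2\,\mathbb P(|R|>a)\le4\bar G(a)+4\Delta .\tag{7}
$$

Choose $a$ with $\bar G(a)=\Delta$. Symmetry and unimodality give $\mathbb P(|R|>a)\ge\bar G(a/v)$. The function $\bar G$ is log-concave on $[0,\infty)$ with $\bar G(0)=1$. So if $v>1$, then $\Delta^{1/v}\le\bar G(a/v)\le4\Delta$. This says $\ell(1-1/v)\le\log4$, and therefore
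$$
v\le1+2/\ell .\tag{8}
$$

We also use the elementary inequalities
$$
x^2\le e^x-1\quad(x\ge0),\qquad e^x-1\le2x\quad(0\le x\le1).\tag{9}
$$

### A.3 Proof of Lemma 4.2

**Step 1: a pointwise bound.** There are $c_1,C_1>0$ such that
$$
\mathbb P(|m+v\varepsilon|>q)\le\alpha-c_1(1-v)+C_1m^2\qquad(m\in\mathbb R,\ 0<v\le1).\tag{10}
$$
To see this, fix a small $h\in(0,q)$. The left side is even in $m$, and $g(q)>0$. Taylor's theorem therefore gives (10) for $|m|\le h$ and $v\ge1-h$. For $|m|\le h$ the left side is nondecreasing in $v$, so replacing $c_1$ by $c_1h$ covers $v<1-h$. Enlarging $C_1$ covers $|m|>h$.

**Step 2: shifts require narrowing.** Let $\Lambda(t)=\log\mathbb Ee^{t\varepsilon}$, so that $0\le\Lambda(t)\le Kt^2/2$. Choose $\theta\in(0,1)$ with $C_1\theta^2\le c_1/8$. Then choose $\lambda>0$ with $\lambda\le\theta/(4K)$ and $\lambda+8K\lambda^2\le1/4$. Set $\kappa_0=1+\theta^2\lambda^2/8$.

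For a $(\kappa_0,\Delta)$-compatible pair, put
$$
s=(1-v)_++1/\ell,\qquad t=\lambda/\sqrt s\le\lambda\sqrt\ell,
$$
$$
I_0=[-\theta\sqrt s,\theta\sqrt s],\qquad I_+=(\theta\sqrt s,\sqrt\ell],\qquad I_-=-I_+ .
$$
The function $\chi(r)=e^{-\Lambda(t)}\min\{e^{tr},\Delta^{-1/2}\}$ is monotone and bounded by $\Delta^{-1/2}$, and $\mathbb E\chi(\varepsilon)\le1$. Integrating (2) over its level sets gives
$$
\mathbb E[\chi(\pm R);M\in I_\pm]\le\kappa_0\pi(I_\pm)+\sqrt\Delta .
$$
Also $\mathbb P(M\in I_0)\le\kappa_0\pi(I_0)+\Delta$.

Fix $m\in I_+$ and let $W=e^{t(m+v\varepsilon)}$. By (8) we have $v\le2$, so
$$
\mathbb EW^2/\mathbb EW\le e^{tm+\Lambda(2vt)}\le e^{(\lambda+8K\lambda^2)\ell}\le\Delta^{-1/4}.
$$
Convexity of $\Lambda$ gives
$$
\Lambda(t)-\Lambda(vt)\le st\Lambda'(t)\le s\Lambda(2t)\le2K\lambda^2\le tm/2 .
$$
Since $\min\{W,\Delta^{-1/2}\}\ge W-\Delta^{1/2}W^2$, these two bounds yield
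$$
\mathbb E\chi(m+v\varepsilon)\ge(1-\Delta^{1/4})e^{tm/2}.
$$
The case $m\in I_-$ is symmetric.

By (7), $\mathbb P(|M|>\sqrt\ell)=o(1/\ell)$. Summing over $I_0$, $I_+$ and $I_-$ therefore gives
$$
\mathbb E\bigl[e^{t|M|/2}-1;\ M\in I_+\cup I_-\bigr]\le\kappa_0-1+o(1).
$$
By (9), for small $\Delta$,
$$
\mathbb E\bigl[M^2;|M|\le\sqrt\ell\bigr]\le s\bigl\{\theta^2+4(\kappa_0-1+o(1))/\lambda^2\bigr\}\le2\theta^2s .
$$

**Step 3: conclusion.** Let $\tau=1+3/\ell\le2$. By (8), $\tau-v\ge s$. Applying (10) to $(M/\tau,v/\tau)$ gives
$$
\mathbb P(|R|>q\tau)\le\alpha-\frac{c_1s}2+2C_1\theta^2s+o(1/\ell)\le\alpha-\frac{c_1}{4\ell}+o(1/\ell).
$$
This is at most $\alpha-\Delta$ for small $\Delta$, uniformly over compatible pairs. $\square$

### A.4 Proof of Lemma 4.3

Put $s=1-v^2$. The density ratio of $N(m,v^2)$ to $N(0,1)$ at $y$ is
$$
r(m,y)=\frac1v\exp\frac{2my-m^2-sy^2}{2v^2}.\tag{11}
$$
For $s>0$, completing the square gives $r(m,y)=D(m)\exp\{-s(y-m/s)^2/(2v^2)\}$.

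Set $t=y\sqrt s/v$ and $U=M/(v\sqrt s)$. The density ratio of $|M+vZ|$ to $|Z|$ at $y\ge0$ is then
$$
h(t)=\mathbb E[D(M)k(t,U)],\qquad k(t,u)=e^{-(t^2+u^2)/2}\cosh(tu).
$$
Both $k$ and $\partial_tk$ are bounded, so $h$ is continuously differentiable.

**Step 1: $h(t)\le b$ for $t\ge1$.** It suffices to show that $k(t,u)\le e^{-1/2}$ for $t\ge1$ and $u\ge0$. Note that $\partial_t\log k=u\tanh(tu)-t\le0$ whenever $t\ge u$.

If $u\le1$, then $k(t,u)\le k(1,u)\le e^{-1/2}$, because $\cosh u\le e^{u^2/2}$.

If $u>1$, the symmetry of $k$ lets us assume $1\le u\le t$. Then
$$
k(t,u)\le k(u,u)=\tfrac12(1+e^{-2u^2})\le k(1,1)\le e^{-1/2}.
$$

**Step 2: if $0<t<1$ and $h(t)\ge b$, then $h'(t)\le0$.** Let $\mathbb E_t$ denote expectation after reweighting by $D(M)k(t,U)/h(t)$. Then
$$
\mathbb E_t[1/k(t,U)]=\mathbb ED(M)/h(t)\le\sqrt e .
$$
Jensen's inequality and $\log\cosh x\le x^2/2$ give
$$
1\ge2\,\mathbb E_t\log\frac1{k(t,U)}\ge t^2+(1-t^2)\,\mathbb E_tU^2 .
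$$
Hence $\mathbb E_tU^2\le1$. It follows that
$$
h'(t)/h(t)=\mathbb E_t[U\tanh(tU)]-t\le t(\mathbb E_tU^2-1)\le0 .
$$

**Step 3: single crossing.** Suppose $h(t_1)>b$, so that $t_1<1$ by Step 1. We claim that $h>b$ on $[0,t_1]$. Otherwise, let $t_0$ be the last point before $t_1$ at which $h\le b$. By Step 2, $h$ is nonincreasing on $[t_0,t_1]$, which is a contradiction.

Consequently, for each $a>0$, one of two cases holds. If the density ratio is at most $b$ for all $y>a$, the claim follows by integration. Otherwise the ratio exceeds $b\ge1$ on all of $[0,a]$, and then $\mathbb P(|M+vZ|\le a)\ge\mathbb P(|Z|\le a)$. $\square$

### A.5 Proof of Lemma 4.4

Fix $\xi>0$ and put $e_\ell=(L+\xi)/(2\ell)$. We show that, for small $\Delta$, every compatible pair satisfies $\mathbb P(|R|>q(1+e_\ell))\le\alpha-\Delta$. All estimates are uniform over such pairs.

Let $s=1-v^2$, which may now be negative. With $r$ as in (11), put
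$$
T^2=2\ell-18\log\ell,\qquad D_T(m)=\max_{|y|\le T}r(m,y).
$$
By (7), $\mathbb P(|M|>T/2)=O(\ell^{-2})$.

**Step 1: a truncated constraint.** Partition $[-T/2,T/2]$ into $O(\ell^{7/2})$ intervals $I_j$ of length at most $\ell^{-3}$.

First apply (2) with $I=I_j$ and with $J$ equal to $I_j$ enlarged by $v$ on each side. Then sum over $j$. Since $\mathbb P(|Z|\le1)>2/3$, $\varphi\le0.4$ and $\kappa\le2$, we get $2/3\le1.6v+o(1)$. Together with (8), this gives $v\in[1/3,2]$.

Next fix $m_j\in I_j$, let $y_j$ attain $D_T(m_j)$, and take $J_j=[y_j,y_j+\ell^{-3}]$. On $|m|,|y|\le T+1$, the gradient of $\log r$ is $O(T)$. Therefore
$$
\mathbb P(M\in I_j,R\in J_j)\ge(1-O(\ell^{-2}))\,G(J_j)\,\mathbb E[D_T(M);M\in I_j].
$$
Moreover $G(J_j)\ge c\ell^{-3}e^{-T^2/2}=c\ell^6\Delta$. Divide (2) by $G(J_j)$ and sum over $j$ to obtain
$$
\mathbb E[D_T(M);|M|\le T/2]\le e^L+O(\ell^{-2}).\tag{12}
$$

For $|m|\le T/2$, evaluating (11) at $y=\pm T$ gives
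$$
\log D_T(m)\ge-\log v+\frac{\frac32|m|T-sT^2}{2v^2}.\tag{13}
$$
Put $s_0=8\log\ell/T^2$.

**Step 2: the case $s\ge s_0$.** For $sT<|m|\le T/2$, (13) gives $\log D_T(m)\ge sT^2/4\ge2\log\ell$. By (12) and Markov's inequality, the event $|M|\le\min\{sT,T/2\}$ has probability $1-O(\ell^{-2})$.

On this event $D_T(M)=D(M)$, since the maximizer $M/s$ lies in $[-T,T]$. Because $e^L\le\sqrt e$, Lemma 4.3 applies to the conditional law of $M$ with $b=1+O(\ell^{-2})$. Hence, for small $\Delta$,
$$
\mathbb P(|R|>q(1+e_\ell))\le\mathbb P(|Z|>q(1+e_\ell))+O(\ell^{-2})\le\alpha-\Delta .
$$

**Step 3: the case $s<s_0$.** By (8), $|s|\le s_0$. By (12) and (13), the event $|M|\le2s_0T$ has probability $1-O(\ell^{-2})$. Let $\mathbb E'$ denote expectation conditional on this event. Put
$$
A=|M|T,\qquad\beta=sT^2/2,\qquad\psi=\max_{0\le u\le1}(Au-\beta u^2)\ge0 .
$$
All three are $O(\log\ell)$ on the event. By (11),
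$$
\log D_T(M)=-\log v+\frac{\psi-M^2/2}{v^2}=\psi+O(\ell^{-1}\log^2\ell).
$$
So (12) gives $\mathbb E'e^\psi\le e^{L'}$, where $L'=L+O(\ell^{-1}\log^2\ell)$. We claim that
$$
\mathbb E'A^2\le2\beta+2L+o(1).\tag{14}
$$

If $\beta\le0$, then $\psi=A-\beta$. Thus $1\le\mathbb E'e^A\le e^{L'+\beta}$, and (9) gives $\mathbb E'A^2\le2(L'+\beta)$.

If $\beta>0$, then $A^2=4\beta\psi$ when $A\le2\beta$. When $A>2\beta$, we have $\psi=A-\beta>\beta$ and $A^2=4\beta\psi+(\psi-\beta)^2$. In both cases $A^2\le4\beta\psi+\psi^2$. Jensen's inequality gives $\mathbb E'\psi\le L'$, and (9) gives $\mathbb E'\psi^2\le2L'$. Since $L\le1/2$ and $\beta(L'-L)=o(1)$, this proves (14).

Dividing (14) by $T^2$ gives $\mathbb E'M^2-s\le(L+o(1))/\ell$. Taylor's theorem gives
$$
\mathbb P\bigl(|m+vZ|>q(1+e_\ell)\bigr)=\alpha+q\varphi(q)(m^2-s-2e_\ell)+O(m^4+s^2+e_\ell^2).
$$
The remainder is $o(1/\ell)$ on the conditioning event. Averaging over $M$ yields
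$$
\mathbb P(|R|>q(1+e_\ell))\le\alpha-q\varphi(q)\frac{\xi-o(1)}{\ell}\le\alpha-\Delta .
$$
Since $\xi>0$ was arbitrary, the lemma follows. $\square$

### A.6 Proof of Lemma 4.5

Put $k=\lceil8/\alpha\rceil$ and $\theta=(1/2-\bar\delta)/2$. Consider the sets obtained by removing at most $k$ bands from one band $\{|y-f(x)|\le a\}$, all with centers in $\mathcal F$. Their shatter function at $2n$ is at most $(2n+1)^{d(k+1)}$. By (5), if $\rho_n\le c$, then with probability at least $1-1/(2n)$ we have $|P_n-P|\le\min\{\theta,\alpha/16\}$ on all these sets. Work on this event.

Let $\hat a$ be the infimum of the half-widths of bands with empirical mass at least $1/2$. Since $1-\bar\delta=1/2+2\theta$, a band $\mu\pm C\sigma$ qualifies, so $\hat a\le C\sigma$.

Conversely, a qualifying band of half-width $a$ has $P_0$-mass at least $1/2-\theta-\bar\delta=\theta$. Its $P_0$-mass is also at most $2ag(0)/\sigma$. Hence $\hat a\ge\sigma\theta/(2g(0))$. A fixed multiple $W$ of $\hat a$ therefore satisfies
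$$
W\le C\sigma,\qquad P_0(|Y-\mu(X)|>W)\le\alpha/2 .
$$

Start with $S=\varnothing$. While some band $B$ of half-width $W$ has $P_n(B\setminus S)>\alpha/8$, add it to $S$. This stops after at most $k$ additions.

At termination, the band $B=\mu\pm W$ has $P(B\setminus S)\le3\alpha/16$, so $P_0(B\setminus S)\le3\alpha/8$. The miscoverage of $S$ is thus at most $7\alpha/8$. This is at most $\alpha-1/n$, because $1/n\le\rho_n\le c$. The total width is at most $2kW\le C\sigma$. $\square$

### A.7 Proof of Theorem 4.1

The events of Lemmas 4.1 and 4.5 hold together with probability at least $1-1/n$. On their intersection, both candidate sets have miscoverage at most $\alpha-1/n$. So $\widehat C$ is honest.

On the same event, (1) gives $\inf H\ge\sigma q>0$. Hence, with $\Delta=72(\delta+\rho_n)$,
$$
\operatorname{Len}(\widehat C)\le\min\bigl\{C\sigma,\ 2(1+1/n)\,\sigma\,q^+(\kappa_n,\Delta)\bigr\}.
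$$
When $\Delta$ exceeds a small constant, the first term proves the claim. Otherwise we use the second term, noting that $\ell\le\log n$.

For general sub-Gaussian $g$, choose $\delta_g$ with $1/(1-\delta_g)<\kappa_0$. The condition $\rho_n\le c$ forces $n$ to be large, so $\kappa_n\le\kappa_0$. Lemma 4.2 then applies.

For $g=\varphi$ and $\bar\delta\le1-e^{-1/2}$, we have $L\le1/2$ and $\kappa_n\le e^L(1+15\ell^{-2})$. Lemma 4.4 then applies. $\square$

### A.8 Proof of Theorem 4.2

**Lemma A.1 (Hidden clean laws must be covered).** Let $P_0'$ be a clean law, let $P$ be any law, and let $u$ be the total mass of $((1-\bar\delta)P_0'-P)_+$. If the data are drawn from $P$, every honest procedure satisfies
$$
\mathbb E\,P_0'\bigl(Y\in\widehat C(X)\bigr)\ge1-\alpha-nu .
$$

*Proof.* The measure $(P-(1-\bar\delta)P_0')_+$ has mass $\bar\delta+u$. Let $Q'$ be its normalization. Then $P'=(1-\bar\delta)P_0'+\bar\delta Q'$ is at total variation distance $u$ from $P$. Apply honesty under $P'$, and use $\operatorname{TV}(P^n,P'^n)\le nu$. $\square$

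In the lower bounds, every alternative clean law keeps $P_X$ and changes only the law of $(Y-\mu(X))/\sigma$. Lengths are measured in units of $\sigma$.

**Step 1: a pair of shifts.** Fix $K'>2qg(q)/|g'(q)|$. For small $u>0$, put $v=1-u$ and $m=\sqrt{K'u}$. Let $p_\pm$ be the density of $\pm m+v\varepsilon$. Both densities define clean laws, because $\mathcal F$ is closed under adding constants.

Put $p=(p_++p_-)/2$ and $\lambda=g(q)$. Taylor's theorem gives
$$
\int_{-q}^qp=1-\alpha+\{2qg(q)+K'g'(q)\}u+o(u).
$$
Fix a small $h>0$. For small $u$, monotonicity of $g$ gives $p>\lambda$ on $|y|\le q-h$ and $p<\lambda$ on $|y|\ge q+h$. In between, $|p-g|=O(u)$ and $|g(y)-\lambda|\ge c\bigl||y|-q\bigr|$. Hence
$$
\int(p-\lambda)_+=\int_{-q}^q(p-\lambda)+O(u^2)\le1-\alpha-2\lambda q-2c'u
$$
for some $c'>0$ and all small $u$.

Every prediction set $C$ has coverage at most $\lambda\operatorname{Len}(C)+\int(p-\lambda)_+$ under noise density $p$. This is at most $1-\alpha-c'u$ whenever $\operatorname{Len}(C)\le2q+c'u/\lambda$.

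Suppose that $p_\pm\le e^Lg$ for one such $u$. Lemma A.1 with $P=P_0$ shows that the expected coverage under $p$ is at least $1-\alpha$. Therefore
$$
\mathbb P\{\operatorname{Len}(\widehat C)>2q+c'u/\lambda\}\ge c'u ,
$$
which is the required conclusion. By symmetry, it remains to show that $p_+\le e^Lg$ for arbitrarily small $u$.

**Step 2: case (a).** Since $g$ is not sub-Gaussian, it has full support. The convex function $V=-\log g$ then admits points $y_j\to\infty$ with $V'(y_j)/y_j\to0$, where $V'$ is the right derivative. Otherwise $V$ would grow at least quadratically.

Take $u=K'/y_j^2$, so that $m=K'/y_j$ and $m/u=y_j$. At $y=vx+m$,
$$
\log\frac{p_+(y)}{g(y)}=-\log v+V(y)-V(x).
$$
If $|y|\le|x|$, then $V(y)-V(x)\le0$.

Otherwise $|x|<|y|\le v|x|+m$. This forces $|x|,|y|\le y_j$ and $|y|-|x|\le m$. So $V(y)-V(x)\le K'V'(y_j)/y_j$.

Thus $\sup p_+/g\to1$ as $j\to\infty$, which suffices for every $L>0$.

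**Step 3: case (b).** Here $2q\varphi(q)/|\varphi'(q)|=2$. Since $L>1/2$, we may choose $K'\in(2,4L)$. By (3), $\sup p_+/\varphi\to e^{K'/4}<e^L$ as $u\to0$.

**Step 4: case (c).** Let $\tau^2=1+L/T^2$, and let $p$ be the density of $\tau Z$ conditioned on $[-T,T]$. This density satisfies Assumption 3.1. For a large constant $T$,
$$
p\le\frac{e^{L/2}\varphi}{\mathbb P(\tau|Z|\le T)}\le e^L\varphi,
\qquad
\int_{-q}^qp\le\frac{1-\alpha-c/T^2}{1-e^{-T^2/4}}<1-\alpha .
$$
By (1) applied to $p$, there is $c''>0$ such that every set of length at most $2q+c''$ has coverage at most $1-\alpha-c''$ under $p$. By Lemma A.1, the expected coverage is at least $1-\alpha$. So the length exceeds $2q+c''$ with probability at least $c''$. $\square$

### A.9 Proof of Theorem 4.3

Parts 1 and 2 follow from Theorems 4.1 and 4.2.

The upper bound in (4) follows from Theorem 4.1, since $\log(\delta+\rho_n)\sim\log(\delta+1/n)$ when $d=n^{o(1)}$. When $d\le n^{1-a}$, the two logarithms have the same order.

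For the lower bound, put
$$
\Delta_0=\max\Bigl\{\delta,\frac1{n\log^2n}\Bigr\},\qquad\ell_0=\log\frac1{\Delta_0},\qquad\tau^2=1+\frac{L+\log(1-\delta)}{\ell_0}.
$$
Let $P_0'$ be $P_0$ with $\sigma$ replaced by $\tau\sigma$. For standardized residuals with $y^2\le2\tau^2\ell_0$,
$$
\frac{dP_0'}{dP_0}\le e^{\ell_0(\tau^2-1)}=\frac{1-\delta}{1-\bar\delta}.
$$
So the measure $\nu=((1-\bar\delta)P_0'-(1-\delta)P_0)_+$ has mass at most $\mathbb P(Z^2>2\ell_0)\le\Delta_0$.

If $\Delta_0=\delta$, choose $Q$ with $\delta Q\ge\nu$. Otherwise choose any $Q$. In both cases, Lemma A.1 applies to $P=(1-\delta)P_0+\delta Q$ with $nu\le1/\log^2n$.

Suppose that an honest procedure has length at most $2\sigma q(1+e)$ with probability at least $1-1/n$ under $P$. Then Lemma A.1 and (1) give
$$
1-\alpha-\frac1{\log^2n}\le\mathbb P\bigl(\tau|Z|\le q(1+e)\bigr)+\frac1n .
$$
Since $\ell_0=O(\log n)$, it follows that
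$$
1+e\ge\tau\bigl(1-o(1/\ell_0)\bigr)=1+\frac{L-o(1)}{2\ell_0}.
$$
Finally, $\ell_0\sim\log\frac1{\delta+1/n}$. $\square$

### A.10 Proof of Corollary 4.1

The lower bound in Appendix A.9 uses only the parameters $(\mu,\sigma)$ and $(\mu,\tau\sigma)$, with $\tau>1$. It therefore applies unchanged.

For the upper bound, let $\mathcal F$ consist of the functions that are constant on each cube of a regular grid. With $(\log n)^{O(1)}$ cubes, every $\mu$ in the Hölder ball has an approximant $f_0\in\mathcal F$ with $\|\mu-f_0\|_\infty\le\sigma/\log^3n$. Thus $d=(\log n)^{O(1)}$. Let $P_0^\circ$ be $P_0$ with $f_0$ in place of $\mu$.

Let $|b|\le1/\log^3n$ and let $n$ be large. The densities of $Z$ and $Z+b$ agree within a factor $1+\eta$ on $|y|\le2\sqrt{\log n}$, and each puts mass at most $1/n$ outside this interval. So, conditionally on $X$, each of $P_0$ and $P_0^\circ$ gives every event at most $1+\eta$ times its probability under the other, plus $1/n$.

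Modify the certified interval in three ways: use $(1+\eta)^3$ in $\Gamma$, set $\kappa_n=e^L(1+\eta)^6$, and replace $18$ by a larger absolute constant. The calculations in Appendix A.1 each acquire one further factor $1+\eta$ from the comparison above. They show that every certified band has miscoverage at most $\alpha-1/n$ under $P_0^\circ$, and that $\Gamma(f_0,\sigma)\le C(\delta+\rho_n)$.

By (1), a certified band has half-width at least $\sigma q$. Widening it by the factor $1+1/(q\log^3n)$ therefore absorbs $\mu-f_0$, and the same miscoverage bound holds under $P_0$.

The proof of Lemma 4.4 uses only $\kappa\le e^L+O(\ell^{-2})$, so it applies to the new $\kappa_n$. The widening contributes $o(1/\log n)$ to the excess length, and (4) follows. $\square$
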